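# Hessian at the global minimum of a pinned elastic manifold: spectral density in any volume, GOE statistics in fixed volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hessian at the global energy minimum of an $N$-component elastic manifold on a periodic lattice of $L^d$ sites, placed in a smooth isotropic Gaussian potential and in a parabolic well of any curvature $\mu>0$. Fyodorov and Le Doussal used replicas to predict its mean spectral density for $N\to\infty$ at fixed $L$. We prove that, away from the real axis, their formula for the mean Green function holds with an error $O(1/N)$ uniform in $L$, if the effective mass is given its finite-$N$ value. This mass converges to an explicit variational value however fast $L$ grows, and the lowest eigenvalue converges to the predicted edge when $\log L=o(N)$. For fixed $L$ we prove a bulk local law down to the level spacing, and GOE bulk statistics after an average over any slowly diverging number of spacings. For a class of correlators containing all the power laws, no average is needed. These results hold whether or not replica symmetry is broken.

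## 1. Introduction

### 1.1 The model and known results

Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ and $n=L^d$. Let $\Delta$ be the nearest-neighbour Laplacian, with eigenvalues $\Delta(k)=2\sum_j(\cos k_j-1)$. For $\mu,t>0$, a configuration $u:\Omega\to\mathbb R^N$ has energy
$$
\mathcal H[u]=\frac12\sum_{x,y}A_{xy}\,u(x)\cdot u(y)+\sum_xV_x(u(x)),\qquad A=\mu-t\Delta. \tag{1}
$$
The case $L=1$ is a single particle. The $V_x$ are independent centred Gaussian fields with $V_x(0)=0$ and
$$
\mathbb E\,(V_x(u)-V_x(v))^2=2N\big[B(0)-B(|u-v|^2/N)\big],\qquad -B'(q)=\int e^{-sq}\,\nu(ds). \tag{2}
$$
**Throughout, $\nu$ is a nonzero measure on $(0,\infty)$ with $\int e^{\epsilon s}\nu(ds)<\infty$ for some $\epsilon>0$.** This covers the correlators of [1]. For the power laws $-B'(q)\propto(c+q)^{-\gamma}$, $\gamma>0$, the measure $\nu$ has a Gamma density. For the exponential correlator it is a point mass. We put $J^2=4B''(0)$.

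The minimiser $u_0$ of (1) is almost surely unique. Our subject is the $Nn\times Nn$ Hessian
$$
K=A+W,\qquad W=\bigoplus_xW_x,\qquad W_x=\nabla^2V_x(u_0(x)).
$$
Here and below an $n\times n$ matrix $A$ acts on $\mathbb R^{Nn}$ as $A\otimes 1_N$.

At a deterministic configuration the Hessian is essentially a Wegner orbital model, whose density obeys the deformed semicircle equation [2]. Building on the replica theory of Mézard and Parisi [3], Fyodorov and Le Doussal [1] predicted that the same equation holds at $u_0$, with $\mu$ replaced by an effective mass $\mu_{\rm eff}$.

Ben Arous, Bourgade and McKenna [4] computed the annealed number of critical points. Using this, Xu and Zeng [5] proved weak convergence of the spectral measure of $K$ for fixed $L$, short-range correlations and $\mu$ above the Larkin mass. Ben Arous and Kivimae [6, 7] proved a Parisi formula for the free energy at fixed $L$. For the related spherical spin glasses, Sellke [8] located the bulk of the ground-state Hessian in all phases and excluded upward outliers for even mixtures.

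### 1.2 Motivation and goals

Two questions lie beyond the replica calculation. The first, raised at the end of [1], is what happens when $L$ grows with $N$. We answer it for the density and, in subexponential volumes, for the gap.

The second concerns individual eigenvalues. The point $u_0$ depends on the whole landscape, and selecting it could distort the spectrum on scales that the density does not see. Local statistics are known for unconditioned block models, see for instance [9]. We determine them at the global minimum, in the bulk and for fixed $L$.

Both answers come from one property: the law of $W$ is a Gaussian law multiplied by a function that is log-concave and increasing in each block. Log-concavity gives concentration. Monotonicity says that the extra term in Gaussian integration by parts is a positive matrix. That term is therefore controlled by its trace, which the effective mass determines.

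## 2. Summary of the main results

### 2.1 The deformed semicircle equation and the effective mass

Write $\int_k=n^{-1}\sum_k$; for $L=\infty$ this is the normalised integral over the Brillouin zone. Put $I_l(\kappa)=\int_k(\kappa-t\Delta(k))^{-l}$. The Green function is the $n\times n$ matrix
$$
g_{xy}(z)=N^{-1}\operatorname{tr}G_{xy}(z),\qquad G(z)=(K-z)^{-1},
$$
where $G_{xy}$ denotes an $N\times N$ block. Its sign is opposite to that in [1].

For $a\in\mathbb R$ and $\operatorname{Im}z>0$, the deformed semicircle equation
$$
M(z;a)=(a-t\Delta-z-J^2h)^{-1},\qquad h=M_{xx}(z;a),\qquad\operatorname{Im}h>0 \tag{3}
$$
has a unique solution. By [10], $h$ extends continuously to the real axis and is the Stieltjes transform of a continuous probability density. The lower edge of this density is $a-\inf_{\kappa>0}f(\kappa)$, where
$$
f(\kappa)=\kappa+J^2I_1(\kappa).
$$
The function $f$ is strictly increasing to the right of the Larkin mass $\mu_c=\inf\{\kappa>0:J^2I_2(\kappa)\le1\}$. For real $z$ below the edge, $M=(\kappa-t\Delta)^{-1}$, where $\kappa>\mu_c$ solves $f(\kappa)=a-z$.

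At finite $N$ we define the effective mass by
$$
\mu_{N,L}=\mu+m,\qquad m=N^{-1}\mathbb E\operatorname{tr}W_x .
$$
To describe its limit, let $\mathcal K$ be the inverse function of $I_1$. Let $\mathcal X$ be the set of concave nondecreasing functions $\chi:(0,\infty)\to(0,I_1(\mu)]$, and put
$$
\mathcal P(\chi)=\int_0^\infty\Big[\tfrac14\big(\mathcal K(\chi(r))-\mu\big)+B''(r)\chi(r)\Big]dr. \tag{4}
$$
Lemma 6 shows that $\mathcal P$ has a unique minimiser $\chi_*$ on $\mathcal X$, and that $\mu_*:=\mathcal K(\chi_*(0+))\ge\max(\mu,\mu_c)$. Set
$$
\mu_{\rm eff}=f(\mu_*),\qquad\lambda_e=f(\mu_*)-\inf f, \tag{5}
$$
and let $\rho$ be the density given by (3) with $a=\mu_{\rm eff}$.

Formula (5) contains the three cases of [1].

- If $\mu\ge\mu_c$, the constant $I_1(\mu)$ minimises (4) pointwise, so $\mu_*=\mu$. This is the replica-symmetric formula.
- If $\mu<\mu_c$ and the pointwise minimiser is concave, then $\mu_*=\mu_c$ and $\lambda_e=0$. This is the full RSB formula.
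- If $\chi_*(r)=I_1(\mu)-\frac v2(Q-r)_+$, the proof of Lemma 6 gives $\mu_*=\mu+2v(B'(Q)-B'(0))$. This is the one-step formula.

### 2.2 Hessian spectrum in arbitrary volume

**Theorem 1.** *Fix $d$, $t$, $\mu>0$ and $\nu$.*

*(a) There is a constant $C$ such that for all $N,L\ge1$, all $x,y\in\Omega$ and all $z$ with $\eta=\operatorname{Im}z\in(0,1]$,*
$$
\big|\mathbb E\,g_{xy}(z)-M_{xy}(z;\mu_{N,L})\big|\le\frac{C}{N\eta^7},\qquad\operatorname{Var}g_{xy}(z)\le\frac C{N\eta^4}.
$$

*Now let $N\to\infty$, with $L$ either fixed or tending to infinity at any speed. In the second case the limiting quantities are those of $L=\infty$.*

*(b) $\mu_{N,L}\to\mu_{\rm eff}$, and the empirical spectral measure of $K$ converges weakly in probability to $\rho(\lambda)d\lambda$.*

*(c) If $\log L=o(N)$, then $\lambda_{\min}(K)\to\lambda_e$ in probability.*

*(d) If $\nu$ has unbounded support, then $\mathbb E\,g_{xy}(0)\to(\mu_*-t\Delta)^{-1}_{xy}$ for fixed $x,y$.*

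Part (d) includes the gapless phases, where zero is the spectral edge. There $\mu_*=\mu_c$, which gives the decay on the Larkin length predicted in [1].

### 2.3 Hessian spectrum on the scale of the level spacing

Let $\lambda_i$ be the eigenvalues of $K$, and let $\|\cdot\|_p$ denote the $L^p$ norm over the disorder. We normalise the GOE bulk process $\mathrm{Sine}_1$ to have intensity $1/\pi$.

**Theorem 2.** *Fix $d$, $t$, $\mu>0$, $\nu$ and also $L$.*

*(a) Let $\mathcal I$ be a compact interval on which $\rho>0$. For every $p\ge1$ there is $C_p$ such that for all large $N$, all $\operatorname{Re}z\in\mathcal I$ and all $\eta=\operatorname{Im}z\in(0,1]$,*
$$
\big\|g_{xy}(z)-M_{xy}(z;\mu_{N,L})\big\|_p\le C_p\,\delta(\eta),\qquad\delta(\eta):=\frac1{N\eta}+\frac1{\sqrt N}.
$$

*(b) Let $\rho(E)>0$, and let $b_N\to0$ with $Nb_N\to\infty$. Let $E'$ be uniform on $[E-b_N,E+b_N]$ and independent of the disorder. Then*
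$$
\sum_i\delta_{\pi nN\rho(E)(\lambda_i-E')}\longrightarrow\mathrm{Sine}_1
$$
*in distribution, for the vague topology.*

*(c) If $\nu$ has unbounded support, in particular for every power-law correlator, then (b) also holds at the fixed energy $E'=E$.*

Several ideas in the proofs come from earlier work.

- Regular points are a standard notion for the Burgers equation [11], and Proposition 3 is a formula of Kac–Rice type for them.
- Reading the shift of the Hessian from a derivative of the ground-state energy follows [8]. The functional (4) is the zero-temperature form of the one in [7], analogous to the spherical functional of [12].
- The change of spectral parameter in Section 3.3 is from [13]. Section 4.2 adapts Gordon's comparison argument for the GOE [14].
- Moment bounds from integration by parts without loss of powers of $N$ appear in [15]. Two-resolvent estimates are used for equidistribution over blocks in [9].
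- The limit in Theorem 2 is identified by the theorem of Bourgade and Huang [16].

Section 3 derives the law of the Hessian and proves Theorem 1(a). Section 4 proves the remaining statements, Section 5 concludes, and Appendix A computes the ground-state energy.

## 3. Derivation of the equation for the Green function

We write $\operatorname{Tr}$ for the trace on $\mathbb R^{Nn}$, $\operatorname{tr}$ for traces of smaller matrices, and $\|\cdot\|$ for the operator norm. Constants depend on $d,t,\mu,\nu$ and on the order of the moment considered. They do not depend on $N$, nor on $L$ before Section 4.4.

### 3.1 The landscape seen from the global minimum

We realise each $V_x$ as an independent copy of
$$
V(u)=\int\big[(\cos\omega\cdot u-1)\,dZ_1+\sin(\omega\cdot u)\,dZ_2\big].
$$
Here $Z_1,Z_2$ are independent white noises with intensity $Ns^{-1}\nu(ds)\gamma_s(d\omega)$, and $\gamma_s$ is the centred Gaussian law on $\mathbb R^N$ with covariance $(2s/N)1_N$. For a function $\alpha$ with $|\alpha(s)|\le Cs$ we also use the stationary field
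$$
U^\alpha(u)=\int\alpha(s)\big[\cos(\omega\cdot u)\,dZ_1+\sin(\omega\cdot u)\,dZ_2\big].
$$
All these fields have smooth versions.

Let $Z$ be a continuous centred Gaussian field on $\mathbb R^N$ with $\mathbb E(Z(u)-Z(v))^2\le b^2|u-v|^2$. The Sudakov–Fernique inequality for processes with equal means [17, Theorem 2.2.3] compares it with a linear field and gives
$$
\mathbb E\sup_u\big[Z(u)-\theta|u|^2/2\big]\le Nb^2/(2\theta),\qquad\theta>0. \tag{6}
$$
Taking $Z=-V_x$ shows that $\mathcal H$ grows quadratically, so it has a minimiser.

Call $u$ *regular* if $\mathcal H[u+v]\ge\mathcal H[u]+\nabla\mathcal H[u]\cdot v$ for all $v$. Let $\vartheta_u$ be the shift that replaces $V_x$ by $V_x(u(x)+\cdot)-V_x(u(x))$ and $U_x^\alpha$ by $U_x^\alpha(u(x)+\cdot)$. For deterministic $u$ it preserves the joint law of these fields. Put $W_x^\circ=\nabla^2V_x(0)$.

**Proposition 3.** *The minimiser is almost surely unique. For every nonnegative measurable function $F$ of the fields,*
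$$
\mathbb E\,[F\circ\vartheta_{u_0}]=\mathbb E[F\,\Psi],\qquad\Psi=\frac{\det(A+W^\circ)}{\det(A\otimes1_N)}\,\mathbf 1\{0\text{ is regular}\}. \tag{7}
$$

*Proof.* Let $\mathcal H_w$ be (1) with the quadratic form centred at $w$. Up to a constant it equals $\mathcal H[u]-Aw\cdot u$. The minimum of the latter is concave in $w$, and the minimiser $u(w)$ is unique wherever that minimum is differentiable, hence for almost every $w$. By stationarity, the probability of uniqueness does not depend on $w$, so it equals one. The law of the fields shifted by $u(w)$ does not depend on $w$ either.

A point $u$ minimises $\mathcal H_w$ exactly when it is regular and $w=u+A^{-1}\nabla V(u)$. On regular points this map has Jacobian $\Psi\circ\vartheta_u\ge0$. For a probability density $\varphi$, the area formula gives
$$
\int\varphi(w)\,F\circ\vartheta_{u(w)}\,dw=\int\varphi\big(u+A^{-1}\nabla V(u)\big)\,(F\Psi)\circ\vartheta_u\,du .
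$$
Take expectations. The left side becomes $\mathbb E[F\circ\vartheta_{u_0}]$. By stationarity the right side becomes $\mathbb E[F\Psi\int\varphi(u+A^{-1}\nabla V(0))du]=\mathbb E[F\Psi]$. ∎

The blocks $W_x^\circ$ are independent Gaussian symmetric matrices. Their covariance operator and its inverse are
$$
\mathcal C(Z)=\frac{J^2}N(2Z+\operatorname{tr}Z),\qquad\mathcal C^{-1}(Z)=\frac N{2J^2}\Big(Z-\frac{\operatorname{tr}Z}{N+2}\Big).
$$

**Lemma 4.** *The law of $W$ has a density $\psi$ with respect to the law of $W^\circ$. This density is log-concave, has polynomial growth, and does not decrease when a positive semidefinite matrix is added to a block.*

*Proof.* The gradient $\nabla V_x(0)$ is independent of $W^\circ$. With $q=|v|^2/N$,
$$
\mathbb E[V_x(v)W_x^\circ]=2(B'(q)-B'(0))+4B''(q)vv^T/N .
$$
Gaussian regression gives $V_x(v)-\nabla V_x(0)\cdot v=\operatorname{tr}(W_x^\circ\Theta(v))+R_x(v)$, where the Gaussian fields $R_x$ are independent of $W^\circ$ and
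$$
\Theta(v)=\frac{2B''(q)}{J^2}vv^T+\frac{2N}{J^2(N+2)}\big[B'(q)-B'(0)-qB''(q)\big].
$$
Since $B''$ is positive and decreasing, $\Theta(v)\ge0$.

Given $W^\circ=W$, the probability that $0$ is regular is
$$
p(W)=\mathbb P\Big(\tfrac12v\cdot Av+\sum_x\big[\operatorname{tr}(W_x\Theta(v_x))+R_x(v_x)\big]\ge0\ \text{ for all }v\Big).
$$
This is increasing in $W$. Each constraint is affine in $(W,R)$, so with finitely many $v$ the probability is log-concave by Prékopa's theorem. Exhausting a countable dense set of $v$ shows that $p$ is log-concave.

The Hessian is nonnegative at a regular point. By (7), $\psi$ is therefore a constant times $p(W)\det(A+W)\mathbf 1\{A+W\ge0\}$. The factor multiplying $p$ is also log-concave and increasing. ∎

A measure with a log-concave density relative to a Gaussian measure satisfies the Gaussian Poincaré inequality [18]. After centring, it is also dominated by that Gaussian measure on convex functions [19].

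For a unit vector $v$ we have $\operatorname{tr}(vv^T\mathcal C(vv^T))=3J^2/N$, so $\|Z\|^2\le(3J^2/N)\operatorname{tr}(Z\mathcal C^{-1}Z)$. Rotation invariance gives $\mathbb EW_x=m1_N$. Hence
$$
\operatorname{Var}\Phi(W)\le Cb^2/N\quad\text{if }|\Phi(W)-\Phi(W')|\le b\|W-W'\|, \tag{8}
$$
$$
\mathbb E\,\Phi(W-m)\le\mathbb E\,\Phi(W^\circ)\quad\text{if }\Phi\text{ is convex}. \tag{9}
$$

We next bound $m$. Since $\mathcal H[u_0]\le0$,
$$
\frac\mu4\sum_x|u_0(x)|^2\le\sum_x\sup_u\Big(-V_x(u)-\frac\mu4|u|^2\Big).
$$
Now use translation invariance and (6). For every field $Z$ as in (6), defined on the same probability space,
$$
\mathbb E|u_0(x)|^2\le8N|B'(0)|/\mu^2,\qquad|\mathbb E\,Z(u_0(x))|\le CNb. \tag{10}
$$
The second bound follows from the first and (6) with $\theta=b$.

Define $D_N(\alpha)=N^{-1}\mathbb E\,U_x^\alpha(u_0(x))$, which is bounded by (10). The field $\operatorname{tr}\nabla^2V-U^{-2s}$ has Fourier multiplier $2s-|\omega|^2$. Since $\int\omega_1^2(2s-|\omega|^2)^2d\gamma_s\le Cs^3/N^2$, it satisfies the hypothesis of (6) with $b=CN^{-1/2}$. Thus
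$$
m=D_N(-2s)+O(N^{-1/2}),\qquad|m|\le C. \tag{11}
$$
Put $\xi_x=\operatorname{tr}W_x/(N+2)$. By (9) and (11),
$$
\mathbb E\xi_x=m+O(1/N),\qquad\|\xi_x-m\|_p\le CN^{-1/2}. \tag{12}
$$

### 3.2 Integration by parts at the global minimum

Fix $x$. Let $\partial_Z$ be the derivative with respect to $W_x$ in the direction $(Z+Z^T)/2$, extended complex-linearly in $Z$. Let $(Z_a)$ be an orthonormal basis of the real symmetric matrices. For a complex $N\times N$ matrix $X$ depending on $W$, set
$$
\operatorname{div}X=\sum_a\partial_{Z_a}\operatorname{tr}(Z_aX),\qquad\mathcal L_xX=\frac1N\operatorname{tr}\big((W_x-\xi_x)X\big)-\frac{2J^2}{N^2}\operatorname{div}X .
$$

**Lemma 5.** *Let $X$ and a scalar function $Y$ be locally Lipschitz in $W$, with polynomially bounded values and derivatives. If $\|X\|\le Y$, then*
$$
|\mathbb E\,\mathcal L_xX|\le\frac2N\,\mathbb E\Big[\xi_xY-\frac{J^2}N\partial_{1_N}Y\Big]. \tag{13}
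$$

*Proof.* Let $Z(W)$ be real symmetric and positive semidefinite, with the same regularity. We claim that
$$
\mathbb E\big[\operatorname{tr}(Z\,\mathcal C^{-1}W_x)-\operatorname{div}Z\big]\ge0 .
$$
If $\psi$ is smooth, integration by parts turns the left side into the Gaussian mean of $\partial_Z\psi$, which is nonnegative. In general, convolve $\psi$ with a smooth compactly supported probability kernel. This preserves monotonicity and polynomial growth, and dominated convergence removes the kernel.

Now take $Z=Y1_N-\operatorname{Re}[e^{i\theta}(X+X^T)/2]$. Use $\operatorname{tr}\mathcal C^{-1}W_x=N\xi_x/J^2$, multiply by $2J^2/N^2$, and optimise over $\theta$. ∎

For scalar $\Phi$ the product rule reads
$$
\mathcal L_x(\Phi X)=\Phi\,\mathcal L_xX-2J^2N^{-2}\partial_X\Phi. \tag{14}
$$
We have $\partial_{Z_a}G_{xy}=-G_{xx}Z_aG_{xy}$ and $\sum_aZ_aXZ_a=\frac12(X^T+\operatorname{tr}X)$. Together with $(K-z)G=1$, these identities give
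$$
\mathcal L_xG_{xy}=e_{xy}+(m-\xi_x)g_{xy}+\frac{J^2}{N^2}\operatorname{tr}(G_{xx}G_{xy}),\qquad e:=1-(A+m-z-J^2\operatorname{diag}g)\,g. \tag{15}
$$
Here $\operatorname{diag}g$ is the diagonal part of $g$.

### 3.3 The average Green function

*Proof of Theorem 1(a).* Let $c\in\mathbb C^\Omega$ be a unit vector and put $X=\sum_yc_yG_{xy}$. Then $\|X\|\le1/\eta$. By (8), the variance of $\sum_yc_yg_{xy}$ is at most $C/(N\eta^4)$, which proves the variance bound.

Apply (13) with $Y=1/\eta$. In (15), factorise the expectations of products using this variance bound and (12). With $\bar h=\mathbb Eg_{xx}$, we find that every row of
$$
\bar e=1-(A+m-z-J^2\bar h)\,\mathbb Eg
$$
has Euclidean norm at most $C/(N\eta^4)$. By translation invariance the same holds for the columns.

The matrix $R=(A+m-z-J^2\bar h)^{-1}$ has norm at most $1/\eta$, and $\mathbb Eg=R-R\bar e$. Therefore $|\mathbb Eg_{xy}-R_{xy}|\le C/(N\eta^5)$.

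Put $z'=z+J^2(\bar h-R_{xx})$. If $N\eta^6$ exceeds a large constant, then $|z'-z|\le\eta/2$. Moreover $R_{xx}$ solves (3) at $z'$, so $R=M(z';\mu_{N,L})$. Since $|M_{xy}|\le1/\operatorname{Im}z$, Cauchy's estimate gives
$$
|M_{xy}(z';\mu_{N,L})-M_{xy}(z;\mu_{N,L})|\le C|z'-z|/\eta^2\le C/(N\eta^7).
$$
If $N\eta^6$ is below that constant, the trivial bound $2/\eta$ suffices. ∎

## 4. Analysis of the spectrum

### 4.1 Determination of $\mu_{\rm eff}$

**Lemma 6.** *For $L\le\infty$, the functional $\mathcal P$ has a unique minimiser $\chi_*$ on $\mathcal X$, and every minimising sequence converges to it pointwise. Moreover $\chi_*(0+)>0$, $\mu_*\ge\max(\mu,\mu_c)$, and*
$$
\mu-4\int_0^\infty B'''\chi_*\,dr=f(\mu_*).
$$

*Proof.* The set $\mathcal X\cup\{0\}$ is sequentially compact under pointwise convergence. The functional is lower semicontinuous by Fatou's lemma, infinite at $0$, and finite at the constant $I_1(\mu)$. It is strictly convex because $\mathcal K$ is. This proves the first sentence.

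Write $\chi=\chi_*$ and suppose $\chi(0+)=0$. Since $\mathcal K'=-1/I_2(\mathcal K)$, we have $\mathcal K'(\chi(\delta))/4+B''(0)<0$ for small $\delta$. Replacing $\chi$ on $(0,\delta)$ by a supporting line at $\delta$ then lowers $\mathcal P$, unless $\chi$ is already linear there. In that case $\mathcal P=\infty$, because $\mathcal K(c)\ge1/c-4dt$. Hence $\chi(0+)>0$.

The function $\Gamma=\mathcal K'(\chi)/4+B''$ is thus bounded and continuous. Put $\gamma(\delta)=\int_0^\delta(\delta-r)\Gamma(r)dr$. The variation $\chi-\epsilon(\delta-r)_+$ shows that $\gamma\le0$. In particular $\Gamma(0+)\le0$, that is, $J^2I_2(\mu_*)\le1$ and $\mu_*\ge\mu_c$. Also $\mu_*\ge\mu$, since $\chi\le I_1(\mu)$.

Finiteness of $\mathcal P$ makes $I_1(\mu)-\chi$ integrable. By convexity it equals $\int(\delta-r)_+\varpi(d\delta)$ for a positive measure $\varpi$ on $(0,\infty)$. The variation $\chi+\epsilon(I_1(\mu)-\chi)$ gives $\int\gamma\,d\varpi\ge0$. So $\gamma$ attains its maximum $0$, and $\gamma'=0$, at $\varpi$-almost every point. It follows that $\int\Gamma\chi'dr=\int\gamma'd\varpi=0$, which says
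$$
4\int B''\chi'\,dr=\mu_*-\mu .
$$
Finally, $-4\int B'''\chi=J^2\chi(0+)+4\int B''\chi'$ and $\chi(0+)=I_1(\mu_*)$. ∎

Let $\mathcal E_{N,L}(\nu)=-(Nn)^{-1}\mathbb E\min\mathcal H$. The following statement is deduced from [7] in Appendix A.

**Proposition 7.** *In the limits considered in Theorem 1, $\mathcal E_{N,L}(\nu)\to\min_{\mathcal X}\mathcal P$.*

*Proof of Theorem 1(b).* The field $V+\epsilon(U^\alpha-U^\alpha(0))$ satisfies (2) with the measure $\nu_\epsilon=(1+\epsilon\alpha)^2\nu$. Evaluating its energy at $u_0$ gives, for both signs of $\epsilon$,
$$
\mathcal E_{N,L}(\nu_\epsilon)\ge\mathcal E_{N,L}(\nu)-\epsilon D_N(\alpha).
$$
The functional associated with $\nu_\epsilon$ is
$$
\mathcal P(\chi)+2\epsilon\iint\alpha(s)\,se^{-sr}\chi(r)\,dr\,\nu(ds)+O(\epsilon^2),
$$
uniformly on $\mathcal X$. By Lemma 6 its minimisers tend to $\chi_*$ as $\epsilon\to0$. Its minimum is therefore differentiable at $\epsilon=0$, and the derivative is the coefficient of $\epsilon$ evaluated at $\chi_*$. Proposition 7 now gives
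$$
D_N(\alpha)\to-2\iint\alpha(s)\,se^{-sr}\chi_*(r)\,dr\,\nu(ds). \tag{16}
$$
For $\alpha=-2s$ the limit is $-4\int B'''\chi_*$. By (11) and Lemma 6, $\mu_{N,L}\to\mu_{\rm eff}$.

The solution of (3) is continuous in $a$ and in the spectral measure of $\Delta$. Part (a) thus gives convergence in probability of the Stieltjes transform $n^{-1}\operatorname{tr}g(z)$, and hence of the spectral measure. ∎

### 4.2 The gap

*Proof of Theorem 1(c).* By (b), $\lambda_{\min}\le\lambda_e+o(1)$ in probability. By (8), $\operatorname{Var}\lambda_{\min}\le C/N$. It remains to bound the mean from below. By (9),
$$
m-\mathbb E\lambda_{\min}\le\mathbb E\max_{|v|=1}\Big[-v\cdot Av-\sum_xv_x\cdot W_x^\circ v_x\Big].
$$
Let $\zeta_x$ be independent centred Gaussian vectors with covariance $1_N/N$. For $v,w\in\mathbb R^N$, the increment variance of $v\mapsto2J|v|\,\zeta_x\cdot v$ exceeds that of $v\mapsto v\cdot W_x^\circ v$ by
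$$
\frac{J^2}N\Big[(|v|^2-|w|^2)^2+4(|v||w|-v\cdot w)^2\Big]\ge0 .
$$
By Sudakov–Fernique we may replace $-v_x\cdot W_x^\circ v_x$ by $2J|v_x|\,\zeta_x\cdot v_x$ in the upper bound.

Let $\epsilon=\max_{x,y}|\zeta_x\cdot\zeta_y-\delta_{xy}|$. Bernstein's inequality and a union bound give $\mathbb E\epsilon\to0$ when $\log n=o(N)$.

For $\kappa>0$, the matrix $(\kappa-t\Delta)^{-1}$ has nonnegative entries and row sums $1/\kappa$. The matrix with entries $\zeta_x\cdot\zeta_y\,(\kappa-t\Delta)^{-1}_{xy}$ therefore has norm at most $b=I_1(\kappa)+\epsilon/\kappa$. Equivalently, $\sum_x(\zeta_x\cdot v_x)^2\le b\,v\cdot(\kappa-t\Delta)v$. For $|v|=1$ it follows that
$$
\sum_x2J|v_x|\,\zeta_x\cdot v_x\le J^2b+v\cdot(\kappa-t\Delta)v .
$$
Hence $\mathbb E\lambda_{\min}\ge\mu_{N,L}-f(\kappa)-J^2\mathbb E\epsilon/\kappa$. Let $N\to\infty$ and optimise over $\kappa$. ∎

### 4.3 The Green function at zero and small shifts of the spectrum

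In this subsection $\nu$ has unbounded support. We prove Theorem 1(d) together with a lemma that will remove the energy average in Theorem 2.

**Lemma 8.** *For fixed $L$ and $R$, the total variation distance between the laws of $K$ and $K+\tau$ tends to zero, uniformly in $|\tau|\le R/N$.*

*Proof of Theorem 1(d) and Lemma 8.* For $\sigma>0$ take $\alpha(s)=-\mathbf 1\{s\ge\sigma\}/(2\nu[\sigma,\infty))$. By (16) and Jensen's inequality,
$$
\lim D_N(\alpha)\le\chi_*(1/\sigma),\qquad\text{and}\qquad\chi_*(1/\sigma)\to I_1(\mu_*)\ \text{ as }\sigma\to\infty. \tag{17}
$$
The function
$$
\phi(v)=\mathbb E[U^\alpha(0)V(v)]=N\int|\alpha(s)|\,\frac{1-e^{-s|v|^2/N}}s\,\nu(ds)
$$
is nonnegative, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=1_N$. For $\tau>0$, adding $\tau\phi$ to every $V_x$ therefore keeps $0$ regular and adds $\tau$ to the Hessian.

Apply the Cameron–Martin formula to the right side of (7). For every $\Phi\ge0$ we obtain
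$$
\mathbb E\,\Phi(K)\ge\mathbb E[\Phi(K+\tau)\Upsilon],\qquad\Upsilon=\det(1+\tau K^{-1})\exp\Big(-\tau\sum_xU_x^\alpha(u_0(x))-C_\sigma Nn\tau^2\Big), \tag{18}
$$
where $C_\sigma=\frac12\int\alpha^2s^{-1}d\nu$. In particular $\mathbb E\Upsilon\le1$. Since $\log(1+\tau/\lambda)\ge\tau/(\lambda+\tau)$,
$$
0\le-\mathbb E\log\Upsilon\le Nn\tau\big[D_N(\alpha)+C_\sigma\tau-\mathbb Eg_{xx}(-\tau)\big]. \tag{19}
$$
Divide by $\tau$ and let $\tau\downarrow0$. This gives $\mathbb Eg_{xx}(0)\le D_N(\alpha)$, so $\limsup\mathbb Eg_{xx}(0)\le I_1(\mu_*)$ by (17).

Because $K\ge0$, parts (a) and (b) and Vitali's theorem give $\mathbb Eg_{xy}(-\theta)\to M_{xy}(-\theta;\mu_{\rm eff})$ for $\theta>0$. As $\theta\downarrow0$, this limit tends to $(\mu_*-t\Delta)^{-1}_{xy}$, since $\mu_*\ge\mu_c$. The matrix $\mathbb E[g(0)-g(-\theta)]$ is positive semidefinite, and we have shown that its diagonal entries vanish as $N\to\infty$ and then $\theta\downarrow0$. This proves (d).

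Now fix $L$ and let $0<\tau\le R/N$. In (19) use $g_{xx}(-\tau)\ge g_{xx}(-\theta)$. Letting $N\to\infty$, then $\theta\to0$ and $\sigma\to\infty$, shows that $\mathbb E\log\Upsilon\to0$ uniformly in $\tau$. Moreover
$$
\tfrac12\mathbb E(1-\Upsilon)_+^2\le\mathbb E(\Upsilon-1-\log\Upsilon)\le-\mathbb E\log\Upsilon .
$$
By (18) the total variation distance is at most $\mathbb E(1-\Upsilon)_+$, so it tends to zero. The distance is the same for $\tau$ and $-\tau$. ∎

### 4.4 The local law

From now on $L$ is fixed, and constants may depend on $L$ and on the spectral interval.

We also need an equation for two resolvents. Let $P$ be a real symmetric $n\times n$ matrix with $\|P\|\le1$. Let $(G',g')$ be either $(G,g)$ or its complex conjugate. Put
$$
\mathcal G=\eta\,GPG',\qquad T_{xy}=N^{-1}\operatorname{tr}\mathcal G_{xy},
$$
$$
\tilde e=\eta Pg'-(A+m-z-J^2\operatorname{diag}g)\,T+J^2(\operatorname{diag}T)\,g' .
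$$
We have $\partial_{Z_a}\mathcal G_{xy}=-G_{xx}Z_a\mathcal G_{xy}-\mathcal G_{xx}Z_aG'_{xy}$. The calculation that gave (15) now gives
$$
\mathcal L_x\mathcal G_{xy}=\tilde e_{xy}+(m-\xi_x)T_{xy}+\frac{J^2}{N^2}\operatorname{tr}\big(G_{xx}\mathcal G_{xy}+\mathcal G_{xx}^TG'_{xy}\big). \tag{20}
$$

**Lemma 9.** *Let $Q=1+\sum_{x,y}|g_{xy}|^2$. For $z$ in a bounded subset of the upper half-plane,*
$$
\|e_{xy}/Q\|_p+\|\tilde e_{xy}/Q\|_p\le C\delta(\eta).
$$

*Proof.* Both $G$ and $\mathcal G$ have norm at most $1/\eta$, and
$$
\|\mathcal G\|_{HS}^2\le\|G\|_{HS}^2=N\eta^{-1}\operatorname{tr}\operatorname{Im}g\le CN\sqrt Q/\eta .
$$
Consequently $\|T\|\le C\sqrt Q$ and $\|\partial_Zg\|+\|\partial_ZT\|\le C\sqrt Q\,\|Z\|/\eta$. The last terms of (15) and (20) are at most $C\sqrt Q/(N\eta)$.

Let $\varepsilon$ be $e_{xy}/Q$ or $\tilde e_{xy}/Q$. Then $|\varepsilon|\le C$ and $|\partial_Z\varepsilon|\le C\|Z\|/\eta$. For even $p$, the function $\Phi=\bar\varepsilon|\varepsilon|^{p-2}/Q$ satisfies $|\partial_Z\Phi|\le C|\varepsilon|^{p-2}\|Z\|/\eta$.

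Apply (13) and (14) with $X=\Phi G_{xy}$ or $X=\Phi\mathcal G_{xy}$ respectively, and $Y=|\Phi|/\eta$. This gives
$$
\mathbb E|\varepsilon|^p\le C\,\mathbb E\Big[|\varepsilon|^{p-1}\Big(|\xi_x-m|+\frac{1+|\xi_x|}{N\eta}\Big)\Big]+\frac{C\,\mathbb E|\varepsilon|^{p-2}}{(N\eta)^2}.
$$
Hölder's inequality and (12) finish the proof. ∎

*Proof of Theorem 2(a).* Write $M=M(z;\mu_{N,L})$ and $F=g-M$. For large $N$, $\operatorname{Re}z\in\mathcal I$ and bounded $\eta$, we have $\operatorname{Im}h\ge c>0$. On this set $M$ is bounded and uniformly continuous, uniformly in $N$. The definition of $e$ gives
$$
F=J^2M(\operatorname{diag}F)\,g-Me. \tag{21}
$$

*Stability.* The imaginary part of (3) reads
$$
J^2\sum_y|M_{xy}|^2=\frac{J^2\operatorname{Im}h}{\eta+J^2\operatorname{Im}h}\le1. \tag{22}
$$
The matrix $(\delta_{xy}-J^2M_{xy}^2)$ is thus diagonally dominant, with margin at least
$$
|1-J^2h^2|-1+J^2|h|^2\ge2J^2(\operatorname{Im}h)^2 .
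$$
Hence
$$
\text{the map }F\mapsto F-J^2M(\operatorname{diag}F)M\text{ has a uniformly bounded inverse}. \tag{23}
$$
By (21), $\|F\|\le C(\|e\|+\|F\|^2)$. So there are $c_1,C_1>0$ such that $\|F\|\le c_1$ implies $\|F\|\le C_1\|e\|/Q$. For $\eta\ge2J$ this conclusion follows directly from (21), with no smallness assumption.

*Change of scale.* At fixed real part, $\eta\operatorname{tr}\operatorname{Im}g$ increases with $\eta$, and $\|\partial_\eta g\|\le\eta^{-1}\operatorname{tr}\operatorname{Im}g$. For $\eta<\eta'$, integration gives
$$
\|g(\eta)-g(\eta')\|\le(\eta'/\eta-1)\operatorname{tr}\operatorname{Im}g(\eta'). \tag{24}
$$

*Induction on scales.* Let $\eta\ge1/N$ and $\eta_j=(1+\theta)^j\eta$, stopping at the first $\eta_j\ge2J$. Call $j$ bad if $\|e\|/Q>\theta$ at $\eta_j$. By (24) and the continuity of $M$, we can fix $\theta$ so small that $\|F(\eta_{j+1})\|\le C_1\theta$ implies $\|F(\eta_j)\|\le c_1$. By downward induction, $\|F\|\le C_1\|e\|/Q$ at $\eta_j$ whenever no index $j'\ge j$ is bad.

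If the largest bad index is $j$, then (24) gives $\|F(\eta)\|\le C\eta_j/\eta$. By Lemma 9, the index $j$ is bad with probability at most $C\delta(\eta_j)^{3p}$. Therefore
$$
\mathbb E\|F(\eta)\|^p\le C\delta(\eta)^p+C\sum_j(\eta_j/\eta)^p\big[(N\eta_j)^{-3p}+N^{-3p/2}\big]\le C\delta(\eta)^p .
$$
For $\eta<1/N$, apply (24) with $\eta'=1/N$. ∎

### 4.5 Level statistics

We use the following special case of [16, Theorem 1.9].

**Criterion (Bourgade–Huang).** *Let $S_N(w)=c_N+\sum_i(x_i-w)^{-1}$, where $c_N$ is real and $(x_i)$ is a finite random configuration on $\mathbb R$. Assume $S_N(w)$ has all moments. Suppose that for every $p\ge1$, uniformly for $w_1,\dots,w_p$ in compact subsets of $\mathbb C\setminus\mathbb R$,*
$$
\mathbb E\Big[\big(S_N'(w_1)+S_N(w_1)^2+1\big)\prod_{j=2}^pS_N(w_j)+2\sum_{j=2}^p\Big(\partial_{w_j}\frac{S_N(w_1)-S_N(w_j)}{w_1-w_j}\Big)\prod_{l\ne1,j}S_N(w_l)\Big]\to0. \tag{25}
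$$
*Then $\sum_i\delta_{x_i}$ converges in distribution to $\mathrm{Sine}_1$.*

*Proof of Theorem 2(b).* Now let $M=M(E+i0;\mu_{\rm eff})$, $h=M_{xx}$, $\rho=\rho(E)$, $b=b_N$ and $a=\pi nN\rho$. Put
$$
z_w=E'+w/a,\qquad\mathsf G_w=G(z_w)/a,\qquad S(w)=\operatorname{Tr}\mathsf G_w-\frac{\operatorname{Re}h}{\pi\rho}.
$$
Expectations include the average over $E'$. All estimates below are uniform for $w$ in compact subsets of $\mathbb C\setminus\mathbb R$.

By part (a), the quantities $g(z_w)$, $S(w)$ and $\|\mathsf G_w\|_{HS}^2=\operatorname{Im}S(w)/\operatorname{Im}w$ are bounded in every $L^p$. Also, for $R\ge1$,
$$
\limsup_{N\to\infty}\|g(z_{iR})-M\|_p\le C/R. \tag{26}
$$
Call a real symmetric $n\times n$ matrix $P$ *centred* if $\operatorname{tr}(P\operatorname{Im}M)=0$.

*Step 1: equidistribution over the blocks.* We show that for centred $P$,
$$
\mathsf G_wP\,\mathsf G_{w'}\to0\quad\text{in trace norm, in every }L^p. \tag{27}
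$$
We may assume $\|P\|\le1$. At $z=E+ib$, part (a) gives $g\to M$ in every $L^p$. Lemma 9 then gives
$$
T-J^2M(\operatorname{diag}T)M'\to0\quad\text{in }L^2,
$$
where $M'$ is $M$ or $\overline M$ according to the choice of $G'$. In the first case $T\to0$ by (23).

In the second case the diagonal of $T$ is asymptotically fixed by the matrix $(J^2|M_{xy}|^2)$. This matrix is symmetric, and stochastic by (22). It is irreducible, since otherwise $M^{-1}$, and hence $\Delta$, would be block diagonal. So the diagonal of $T$ is asymptotically constant. Its sum is $\operatorname{tr}(P\operatorname{Im}g)$, which tends to zero. Thus $T\to0$ in this case too.

Combining $\operatorname{tr}(PT)$ for the two cases gives
$$
\frac bN\,\mathbb E\operatorname{Tr}(P\operatorname{Im}G\,P\operatorname{Im}G)\to0 .
$$
In an eigenbasis of $K$, the sum of $P_{ij}^2$ over $\lambda_i,\lambda_j\in[E-2b,E+2b]$ therefore has mean $o(Nb)$.

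Let $\Pi$ be the spectral projection onto $\{|\lambda-E'|\le R/a\}$. For large $N$ this window lies in $[E-2b,E+2b]$. Given $K$, it contains a specified eigenvalue with probability at most $R/(ab)$. Hence $\mathbb E\|\Pi P\Pi\|_{HS}^2\to0$ for fixed $R$. Since $\|\Pi P\Pi\|\le1$, this operator norm tends to zero in every $L^p$.

For $R\ge2|w|$,
$$
\|(1-\Pi)\mathsf G_w\|_{HS}^2\le8\operatorname{Im}S(iR)/R,
$$
which is $O(1/R)$ in $L^p$ by (26). Insert $\Pi+(1-\Pi)$ on both sides of $P$, and let $N\to\infty$ and then $R\to\infty$. This proves (27).

*Step 2: reduction to a scalar.* We show that, in every $L^p$,
$$
g(z_w)=\operatorname{Re}M+S(w)\operatorname{Im}M+o(1). \tag{28}
$$
For centred $P$, the resolvent identity and (27) give
$$
\operatorname{tr}P\big(g(z_w)-g(z_{iR})\big)=\frac aN(w-iR)\operatorname{Tr}(\mathsf G_{iR}P\,\mathsf G_w)\to0 .
$$
Letting $R\to\infty$ in (26) yields $\operatorname{tr}(Pg(z_w))\to\operatorname{tr}(P\operatorname{Re}M)$. So (28) holds when tested against centred matrices. Tested against the identity, it holds exactly by the definition of $S$. Both sides are symmetric, and these test matrices span the symmetric matrices. This proves (28).

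*Step 3: the effect of the minimisation is negligible.* Let $\Phi=\prod_{j\ge2}S(w_j)$, and let $\operatorname{av}$ denote the average over $E'$ at fixed $W$. Take $X=\operatorname{av}[\Phi\,G_{xx}(z_{w_1})]$. By the spectral theorem and the Cauchy–Schwarz inequality,
$$
\|X\|\le\sup_{\lambda\in\mathbb R}\Big|\operatorname{av}\frac\Phi{\lambda-z_{w_1}}\Big|\le C\sqrt{N/b}\,\big(\operatorname{av}|\Phi|^2\big)^{1/2}=:Y .
$$
Also $|\partial_{1_N}S(w)|\le a\|\mathsf G_w\|_{HS}^2$, which is $O(N)$ in $L^p$. Lemma 5 therefore gives
$$
\Big|\sum_x\mathbb E\,\mathcal L_x\big(\Phi\,G_{xx}(z_{w_1})\big)\Big|\le C(Nb)^{-1/2}\to0. \tag{29}
$$

*Step 4: the loop equation.* Expand (29) using (14) and (15). The terms containing $m-\xi_x$ vanish in the limit by (12). Put $c_0=nJ^2\pi^2\rho^2$.

By (28), $\operatorname{tr}e$ equals $o(1)$ plus a quadratic polynomial in $S(w_1)$, with real coefficients and leading coefficient $c_0$. This polynomial vanishes at $S=i$, because $M$ solves (3). Hence
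$$
\operatorname{tr}e=c_0\big(S(w_1)^2+1\big)+o(1).
$$

Let $P_x$ be the projection onto site $x$. The matrix $P_x-1/n$ is centred, and $J^2a^2/N^2=nc_0$. By (27) we may replace one factor $P_x$ by $1/n$ and then sum over $x$. This gives
$$
\frac{J^2}{N^2}\sum_x\operatorname{tr}G_{xx}^2=nc_0\sum_x\operatorname{Tr}(\mathsf G_{w_1}P_x\mathsf G_{w_1}P_x)=c_0S'(w_1)+o(1),
$$
$$
-\frac{2J^2}{N^2}\sum_x\partial_{G_{xx}}S(w_j)=2nc_0\sum_x\operatorname{Tr}(\mathsf G_{w_j}P_x\mathsf G_{w_1}P_x\mathsf G_{w_j})=2c_0\operatorname{Tr}(\mathsf G_{w_1}\mathsf G_{w_j}^2)+o(1).
$$
The last trace is the derivative of the difference quotient in (25). All errors vanish in every $L^p$, so dividing (29) by $c_0$ gives (25). ∎

*Proof of Theorem 2(c).* By Lemma 8 and a diagonal argument, there is a sequence $b_N\to0$ with $Nb_N\to\infty$ for which the total variation distance between the laws of $K-E'$ and $K-E$ tends to zero. Apply (b) with this sequence. ∎

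## 5. Conclusion

Away from the real axis, selecting the global minimum changes the mean Green function only by a shift of the mass, up to $O(1/N)$ in any volume. In fixed volume, the bulk level statistics at the minimum are those of the GOE in every phase. The Parisi formula is used only to identify the derivatives (16) of the ground-state energy.

Several questions are not settled here. We give no rate for $\mu_{N,L}\to\mu_{\rm eff}$, and we do not treat the gap in exponentially large volumes or the fluctuations of $\lambda_{\min}$. When $\nu$ has bounded support, as for the exponential correlator, our GOE result retains the short energy average. Level statistics for $L$ growing with $N$, where localisation should eventually appear, are also left open.

## Appendix A. The ground-state energy

We prove Proposition 7.

**The Parisi formula.** Fix $L$ and assume first that $\int s^{-1}\nu(ds)<\infty$. For $\beta,q>0$, consider concave nondecreasing functions $\chi$ on $[0,2q]$ that equal $\beta r/2$ on some interval $[0,r_*]$ with $r_*>0$. Define
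$$
\mathcal P_{\beta,q}(\chi)=\frac{\log(2\pi/\beta)+\Lambda(\chi(r_*))}{2\beta}+\frac14\int_{r_*}^{2q}(\mathcal K(\chi)-\mu)\,dr-\int_0^{2q}B'\chi'\,dr,
$$
where $\Lambda(c)=c(\mathcal K(c)-\mu)-\int_k\log(\mathcal K(c)-t\Delta(k))$. Since $\Lambda'=\mathcal K-\mu$, the value does not depend on the choice of $r_*$, and $\Lambda$ is maximal at $I_1(\mu)$.

Theorems 1.1, 1.4 and 1.5 of [7] state that
$$
F_\beta:=\lim_{N\to\infty}\frac1{\beta Nn}\mathbb E\log\int e^{-\beta\mathcal H}du=\sup_q\inf_\chi\mathcal P_{\beta,q}(\chi),
$$
and that $F_\beta=\mathcal P_{\beta,q}(\chi)$ for a pair with $\chi(2q)=I_1(\mu)$. We have written their overlap measure $\zeta$ as $\chi(r)=\beta\int_{q-r/2}^q\zeta([0,u])du$ and divided their functional by $\beta$.

**The limit of $F_\beta$.** For the upper bound, use for each $q$ the restriction of $\min(\beta r/2,\chi_*)$ to $[0,2q]$. Both integrals only increase when extended to infinity. Integrating the second by parts gives $F_\beta\le\mathcal P(\chi_*)+o(1)$.

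For the lower bound, take the pair with $\chi(2q)=I_1(\mu)$ and extend $\chi$ by this constant. Let $r_1=2I_1(\mu)/\beta\ge r_*$. Since $\chi\le\beta r/2$,
$$
\frac14\int_{r_*}^{r_1}(\mathcal K(\chi)-\mu)\,dr\ge\frac{\Lambda(I_1(\mu))-\Lambda(\chi(r_*))}{2\beta}.
$$
The function $\tilde\chi=\chi(r_1+\cdot)$ lies in $\mathcal X$, and
$$
-\int B'\chi'=\int B''\chi\ge\int B''\tilde\chi-I_1(\mu)B''(0)r_1 .
$$
Hence $F_\beta\ge\mathcal P(\tilde\chi)-o(1)$. We conclude that $F_\beta\to\min\mathcal P$ as $\beta\to\infty$.

**Comparison with the minimum.** We have
$$
\int e^{-\beta\mathcal H}du\le\pi^{Nn/2}\exp\big(-\beta\min(\mathcal H-|u|^2/\beta)\big).
$$
By (10), lowering $\mu$ by $2/\beta$ changes $\mathcal E_{N,L}$ by $O(1/\beta)$.

In the other direction, Jensen's inequality with a standard Gaussian vector $v$ gives
$$
\log\int e^{-\beta\mathcal H}du\ge-\beta\,\mathbb E_v\mathcal H[u_0+v/\sqrt\beta]+\frac{Nn}2\log\frac{2\pi e}\beta .
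$$
The average over $v$ changes the quadratic part by $O(Nn/\beta)$. It changes $V_x$ by a field with Fourier multiplier $e^{-|\omega|^2/2\beta}-1$, to which (10) applies with $b=C/\beta$.

The finite-$N$ free energy is thus within $C\beta^{-1}\log\beta$ of $\mathcal E_{N,L}$, uniformly in $N$. So $\mathcal E_{N,L}\to\min\mathcal P$.

**Long-range correlators.** Remove from $V$ the modes with $s\le\epsilon$. Evaluate each of the two energies at the minimiser of the other and use (10). This shows that $\mathcal E_{N,L}$ changes by at most $C\nu((0,\epsilon])^{1/2}$. The functional $\mathcal P$ changes by at most $I_1(\mu)\nu((0,\epsilon])$. Letting $\epsilon\to0$ proves the proposition for fixed $L$ and general $\nu$.

**Growing volume.** For $\ell\le L$ we claim that, uniformly in $N$,
$$
|\mathcal E_{N,L}-\mathcal E_{N,\ell}|\le C(1/\ell+\ell/L).
$$
For one inequality, restrict the minimiser on the large torus to a cube of side $\ell$. Use it as a trial configuration for the periodised cube, and apply translation invariance. For the other, place the minimisers of $\lfloor L/\ell\rfloor^d$ disjoint periodised cubes in the large torus, and put $u=0$ on the remaining sites. By (10), each altered bond has expected cost $O(N)$, and $|\mathcal E_{N,\ell}|\le C$. This proves the claim.

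It remains to show that $\min\mathcal P$ for side $\ell$ converges to its value for $L=\infty$. On $[\mu,\infty)$, the function $\kappa\mapsto I_1(\mu)/I_1(\kappa)$ has derivative $I_1(\mu)I_2(\kappa)/I_1(\kappa)^2$. This derivative lies between two positive constants and converges uniformly as $\ell\to\infty$. So the ratio of $\mathcal K(I_1(\mu)\theta)-\mu$ to its infinite-volume value tends to one, uniformly in $\theta\in(0,1)$. Written in terms of $\chi/I_1(\mu)$, the two functionals agree up to a uniform factor $1+o(1)$, and hence so do their minima. ∎
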